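# Rare modules displace the spectral transition of balanced E/I networks with many large modules

Claude

*Autonomous unpublished manuscript*

## Abstract

In a balanced network, making excitation more modular than inhibition can push an eigenvalue out of the spectral bulk. This transition has been located by comparing the spectrum of the mean connectivity with the bulk radius. Here we show that this criterion can fail when modules are numerous. For the diluted excitatory/inhibitory ensemble of Giannakakis et al., with bounded weights and $M$ modules of size $n$, we prove an explicit asymptotic formula for the rightmost eigenvalue beyond the bulk edge. It holds for all modularities $r_E,r_I$ as $n,M\to\infty$ with $\log M=n^{o(1)}$. At intermediate modularity, the transition lies on the opposite side of the line $r_E=r_I$: an outlier remains until $r_I-r_E$ exceeds an explicit multiple of $\sqrt{\log M/n}$. Between this threshold and the predicted one, the leading eigenvalues are real, have Poisson statistics, and belong to individual modules. A fixed mean-field outlier remains the leading eigenvalue exactly when inhibition is nearly homogeneous, $r_I\ll(\log M)^{-1/3}$.

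## Introduction

Models of cortex often divide a balanced network into assemblies. Clustering the excitatory neurons produces slow, variable activity [1], and clustering the inhibitory neurons as well changes that activity substantially [2]. The spectrum of the connectivity matrix is the usual first guide to such effects.

Giannakakis, Buendía, Vinogradov and Levina [3] introduced an ensemble in which excitatory and inhibitory modularity are tuned separately. Its mean connectivity has an eigenvalue proportional to $r_E-r_I$. They identify the point where this eigenvalue meets the bulk as a Baik–Ben Arous–Péché (BBP) transition [4], and find that reservoirs perform well near it. Their boundary is computed for two modules and compared with simulations of four.

A circuit made of assemblies, however, contains very many modules. Each one is a small balanced network, and balanced networks have random outliers that do not disappear with size [5, 6]. Such outliers are noticed in [3] but left out of the theory. With many modules, the network draws many independent samples of them, and the most extreme sample may matter more than the mean.

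Here we ask where the transition lies when there are many modules. We answer this for the diluted ensemble itself, without a Gaussian approximation, in the limit where modules are both large and numerous. We first obtain the leading eigenvalue beyond the bulk edge and the resulting boundary. We then describe the leading modes created by rare modules, and determine when the BBP picture survives. All results concern the connectivity spectrum.

## Results

The network has $N=Mn$ neurons in $M$ modules. Each module has $n/2$ excitatory neurons, with $\xi_j=1$ and $r_j=r_E$, and $n/2$ inhibitory neurons, with $\xi_j=-1$ and $r_j=r_I$. As in [3], neuron $j$ connects to neuron $i$ with probability

$$p_{ij}=p\Big[r_j\,\mathbf 1\{i,j\text{ in the same module}\}+\frac{1-r_j}{M}\Big].$$

The entry $\tilde W_{ij}$ is $\xi_j$ times a random weight if the connection is present, and zero otherwise. All entries, including the diagonal ones, are independent. We fix $p\in(0,1]$ and a bounded, nonnegative weight law with mean $w_1>0$ and second moment $w_2>pw_1^2$. The modularities $r_E,r_I\in[0,1]$ may depend on $n$. Throughout,

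$$n\to\infty,\qquad M\to\infty,\qquad \log M=n^{o(1)}. \tag{1}$$

Thus $M$ may grow arbitrarily slowly, or faster than every power of $n$.

Let $\Lambda^2=\sum_j\operatorname{Var}\tilde W_{ij}$, which does not depend on $i$. The number $\Lambda$ is the bulk radius used in [3]. We study $W=\tilde W/\Lambda$ and write $\lambda_1$ for the largest real part of its eigenvalues. With $\bar r=(r_E+r_I)/2$, define

$$\delta=\frac{npw_1(r_E-r_I)}{2\Lambda},\qquad \beta=\frac{\sqrt n\,pw_1\bar r}{\Lambda},\qquad s=\sum_{j\text{ in the module of }i}\operatorname{Var}W_{ij}.$$

The matrix $\mathbb EW$ has $M-1$ eigenvalues equal to $\delta$, and the rest are zero. The BBP criterion is therefore $\delta=1$. The parameter $\beta$ measures the opposing excitation and inhibition inside a module, and $s$ is the local share of the synaptic variance.

### A single equation gives the leading eigenvalue beyond the bulk

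Let $z_*\ge\max(\delta,\sqrt s)$ be the unique solution of

$$(z_*-\delta)\sqrt{z_*^2-s}=\beta\sqrt{2s\log M}. \tag{2}$$

**Theorem 1.** *Assume (1).*

*(a) For any sequence of modularities,*
$$\frac{\max(1,\lambda_1)}{\max(1,z_*)}\to1\quad\text{in probability.}$$

*(b) Suppose that $\liminf z_*>1$ and $\delta/z_*\to1$. For every sufficiently small $\varepsilon>0$, with probability tending to one, exactly $M-1$ eigenvalues lie in the disk $|z-\delta|<\varepsilon\delta$.*

The mechanism is balanced amplification [7]. Synaptic disorder converts uniform activity in a module into an E/I imbalance of relative size $n^{-1/2}$. The mean connectivity feeds this imbalance back with gain $\beta\sqrt n$. As a result, module $a$ has an eigenvalue approximately at a solution of

$$x=\delta+\beta f_a(x),$$

where $f_a(x)$ is nearly Gaussian with variance $s/(x^2-s)$. The largest of $M$ such variables is about $\sqrt{2\log M}$ standard deviations, which gives (2).

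The main difficulty is to show that the connections between modules neither create nor destroy these eigenvalues. Those connections can carry most of the variance, and the matrix they perturb is strongly non-normal. The proofs are in Supplementary I–V.

### At intermediate modularity, the transition requires more modular inhibition

Suppose that $r_E,r_I\to r\in(0,1)$. Then

$$s\to s_r=\frac{r(w_2-pw_1^2r)}{w_2-pw_1^2r^2}\in(0,1).$$

**Corollary 1.** *Assume also (1) and $(r_I-r_E)\sqrt{n/\log M}\to\kappa\in[-\infty,\infty]$. Set*
$$\kappa_c=2r\sqrt{\frac{2s_r}{1-s_r}}.$$
*Then, in probability,*

$$\max(1,\lambda_1)\to\begin{cases}1,&\kappa\ge\kappa_c,\\[2pt] \sqrt{s_r(1+8r^2/\kappa^2)}>1,&0<\kappa<\kappa_c,\\[2pt] \infty,&\kappa\le0.\end{cases}$$

*If $\delta$ stays bounded, then $\lambda_1/(2\beta^2s\log M)^{1/4}\to1$ in probability.*

This follows by inserting $-\delta/\beta=\sqrt n\,(r_I-r_E)/(2\bar r)$ in (2). In particular, the leading eigenvalue diverges relative to the bulk on the BBP line $\delta=1$. It also diverges at $r_E=r_I$, where every eigenvalue of the mean connectivity is zero.

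For $s<1$, the condition $z_*=1$ can be written as

$$r_E-r_I=\frac{2\Lambda}{npw_1}-2\bar r\sqrt{\frac{2s\log M}{(1-s)\,n}}. \tag{3}$$

The first term on the right is the BBP boundary. The second has the opposite sign and eventually dominates at fixed $\bar r\in(0,1)$. Hence raising both modularities by the same amount can carry a network across the transition.

### Outliers created by fluctuations belong to individual modules

When the fluctuation term in (2) matters, we obtain the joint law of the leading eigenvalues. Let $u_a$ be the unit vector that is constant and positive on module $a$ and zero elsewhere. Let $Z$ be a standard Gaussian variable, define $\nu_M$ by $\mathbb P(Z>\nu_M)=1/M$, and put

$$H(x)=\frac{(x-\delta)\sqrt{x^2-s}}{\beta\sqrt s}.$$

**Theorem 2.** *Assume (1), $\liminf z_*>1$ and $\limsup\delta/z_*<1$. Fix $k\ge1$.*

*(a) With probability tending to one, the $k$ rightmost eigenvalues $\lambda_1>\dots>\lambda_k$ are real and simple. The variables*
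$$\nu_M\big(H(\lambda_j)-\nu_M\big),\qquad j\le k,$$
*converge jointly in law to the $k$ largest points of a Poisson process with intensity $e^{-t}dt$.*

*(b) With probability tending to one, there are distinct modules $a_1,\dots,a_k$ and corresponding right eigenvectors $\psi_j$ such that*
$$u_{a_j}^\top\psi_j=1,\qquad \|\psi_j-u_{a_j}\|=O_P(1/z_*).$$

The leading eigenvalue therefore has Gumbel fluctuations. Its eigenvector keeps a non-vanishing share of its norm on one of the $M$ modules, and concentrates there entirely if $z_*\to\infty$. In the setting of Corollary 1, the theorem covers $0<\kappa<\kappa_c$, and also $\kappa=0$ with $\delta$ bounded above.

### A fixed collective outlier stays on top only if inhibition is nearly homogeneous

**Corollary 2.** *Assume (1) and $\delta\to\delta_0\in(1,\infty)$. Then $\lambda_1\to\delta_0$ in probability if and only if $r_I^3\log M\to0$. In that case $M-1$ eigenvalues converge to $\delta_0$. If instead $r_I^3\log M\to\infty$, then $\lambda_1\to\infty$ in probability.*

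Indeed, $\beta^2s\asymp\bar r^2(\bar r+1/M)$, and bounded $\delta$ gives $\bar r=r_I+O(n^{-1/2})$. The right side of (2) thus tends to zero, or to infinity, exactly when $r_I^3\log M$ does. Theorem 1 gives the claims.

## Discussion

The ensemble has two sources of eigenvalues to the right of the bulk. The mean connectivity produces $M-1$ collective modes at a common location. Local E/I fluctuations produce modes attached to exceptional modules. Equation (2) combines the two.

This gives a spectral property that singles out the motif favored in [3], modular excitation with homogeneous inhibition. Near the BBP line and with many modules, only this motif keeps the collective modes on top. Suppose instead that both modularities are intermediate, and that the reservoir is rescaled to have a fixed leading eigenvalue. On the BBP line its bulk radius then vanishes like $(\log M)^{-1/4}$, because a single module sets the normalization.

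The closest mathematical result is due to Tao [6]. He explained the outliers observed by Rajan and Abbott [5] as zeros of a Gaussian Laurent series, for one balanced mean of rank one. Our single-module equation is a version of his. We need it with sharp accuracy at probabilities of order $1/M$, and for $M$ coupled modules. Other outlier theorems treat deformations of bounded norm [8] or bounded rank [9, 10], whereas here rank and norm diverge together. Spectra of structured E/I matrices have also been studied in [11, 12], and chaos in networks of many Gaussian modules in [13].

Theorem 2 has a Hermitian relative in sparse Erdős–Rényi graphs, where vertices of exceptional degree produce localized eigenvectors and Poisson statistics [14]. It also recalls the rare regions of Griffiths phases [15]. In our case all modules have the same size and the same law, and their differences become visible through balanced amplification.

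Two existing tools are central to the proof. We control the centered matrix by the concentration theory of [16, 17], which Han [9] applied to non-Hermitian outliers. We also use the orthogonal expansion of a determinant into minors, following [18, 19]. Here that expansion gives a Lipschitz estimate in Hilbert–Schmidt norm, which allows us to separate the rare modules from the rest.

The results have several limits. The effect grows slowly with $M$, so they do not conflict with the simulations at $M=2$ and $M=4$ in [3]. Modules of bounded size are not covered. When $z_*\le1$, we prove only the upper bound $\lambda_1\le1+o_P(1)$.

Finally, the spectrum determines the linear stability of the zero state of $\dot y=-y+gW\tanh y$. That state is unstable for every fixed $g>0$, with probability tending to one, when $z_*\to\infty$. For the uncentered sigmoid of [3], the Jacobian also depends on the fixed point, and we make no claim about its nonlinear phases or task performance.

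## Methods

### Conventions

Write $\ell=\log M$. Positive constants $c,C$ may change from line to line and do not depend on $n$. The Euclidean and operator norms are denoted by $\|\cdot\|$, and the Hilbert–Schmidt norm by $\|\cdot\|_2$. The symbols $O_P$ and $o_P$ refer to boundedness and convergence in probability.

An event holds *with high probability* if its probability tends to one. It holds *with overwhelming probability* if it fails with probability at most $e^{-n^c}$. We write $F\prec A$, or $F=O_\prec(A)$, if for every $\eta>0$ we have $|F|\le n^\eta A$ with overwhelming probability. By (1), such bounds survive a union over $N^C$ events.

The definitions give

$$\Lambda^2\asymp n,\qquad \beta\asymp\bar r,\qquad s\asymp\bar r+1/M,\qquad |\delta|\le\beta\sqrt n.$$

### Decomposition of the connectivity

Within one module, let $u=n^{-1/2}(1,\dots,1)$ and $v=n^{-1/2}(\xi_j)_j$. These vectors are orthonormal. Set $\beta'=\sqrt n\,pw_1(1-\bar r)/\Lambda$ and

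$$b=\beta\sqrt n\,v+\delta u,\qquad q_0=\beta'\sqrt n\,v-\delta u.$$

With $U=M^{-1/2}(u,\dots,u)$ and $q=M^{-1/2}(q_0,\dots,q_0)$, we have exactly

$$W=\bigoplus_{a=1}^M(X_a+ub^\top)+Uq^\top+Y. \tag{4}$$

Here the $X_a$ are the centered diagonal blocks, which are independent and identically distributed. The matrix $Y$ contains the centered entries between modules and is independent of the blocks. We write $X=\bigoplus_aX_a+Y$. Its entries are bounded by $C/\sqrt n$. Also $\|b\|\le C\beta\sqrt n$ and $\|q_0\|\le C\sqrt n$.

### Module functions

Let $R_a(z)=(z-X_a)^{-1}$ and define

$$f_a=z\sqrt n\,v^\top R_au,\qquad \varphi_a=z\,u^\top R_au,\qquad d_a=z-\delta\varphi_a-\beta f_a.$$

The matrix determinant lemma gives $\det(z-X_a-ub^\top)=\det(z-X_a)\,d_a/z$. We also use

$$g_a=\frac{\beta f_a+\delta(\varphi_a-1)}{z-\delta},\qquad \sigma(x)=\sqrt{\frac{s}{x^2-s}},$$

so that $d_a=(z-\delta)(1-g_a)$.

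## Supplementary information

### I. Resolvent of the centered connectivity

Call an $n\times n$ matrix *admissible* if its entries are independent, real and centered, each is Gaussian or bounded by $C/\sqrt n$, and their variances are at most those of $X_1$.

**Lemma 1.** *Let $A$ be $X$ or an admissible matrix. For each $\varepsilon>0$ there is a constant $K$ such that, with overwhelming probability,*
$$\|A\|\le K,\qquad \sup_{|z|\ge1+\varepsilon}\|z(z-A)^{-1}\|\le K.$$

*Proof.* We use the following case of the sharp matrix concentration theorem of [17, §2.3.2]. Let $G=G_0+\sum_iG_i$ be a self-adjoint $d\times d$ matrix, with $G_0$ deterministic and the $G_i$ independent, centered and self-adjoint. Assume that $\|G_i\|\le\upsilon$, that $\|\mathbb E(G-G_0)^2\|\le C$, and that the covariance matrix of the entries has norm at most $\upsilon^2$. Then, for $t\ge0$, with probability at least $1-2de^{-t}$ the spectrum of $G$ lies within

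$$C'\big(\upsilon^{1/2}(\log d)^{3/4}+\upsilon t^{1/2}+\upsilon^{1/3}t^{2/3}+\upsilon t\big)$$

of the spectrum of its free model. The free model is the matrix of semicircular variables with the same mean and covariance.

Apply this to the Hermitian dilation of $z-A$, with $\upsilon=C/\sqrt n$ and $t=n^{1/5}$. By (1), the error tends to zero. Gaussian entries are allowed because they are weak limits of sums of small independent signs, and the event in question is closed.

It remains to bound the free model. Let $\Sigma$ be the matrix of variances. For $A=X$, its rows sum to one. Its column sums depend only on cell type and average to one on each module. Since $\Sigma_{ij}$ depends on $i$ only through its module, $\mathbf 1^\top\Sigma^k=\mathbf 1^\top\Sigma$ for $k\ge1$. All row and column sums of $\Sigma^k$ are therefore at most $2$. Admissible matrices inherit this bound by entrywise domination.

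On the full Fock space, let $l_{ij}$ be creation operators, so that $l_{ij}^*l_{i'j'}=\mathbf 1\{(i,j)=(i',j')\}$. The free model of $A$ is $L+L'$, where

$$L=\sum_{i,j}\Sigma_{ij}^{1/2}\,e_ie_j^\top\otimes l_{ij},\qquad L'=\sum_{i,j}\Sigma_{ij}^{1/2}\,e_ie_j^\top\otimes l_{ij}^*.$$

Direct multiplication gives

$$(L^k)^*L^k=\operatorname{diag}(\mathbf 1^\top\Sigma^k),\qquad L'^k(L'^k)^*=\operatorname{diag}(\Sigma^k\mathbf 1),\qquad L'L=\operatorname{diag}(\Sigma_{ii}).$$

Hence $z-L$ and $z-L'$ have inverses of norm at most $\sqrt2/(|z|-1)$, and $\|L'L\|\le C/n$. The identity

$$z(z-L-L')=(z-L')(z-L)-L'L$$

now bounds the free resolvent for $1+\varepsilon\le|z|\le C$. A finite net transfers this bound to $A$, since the least singular value of $z-A$ is Lipschitz in $z$. The case $z=0$ bounds $\|A\|$, and the Neumann series covers large $|z|$. ∎

### II. Tail of the response of one module

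Fix $\varepsilon>0$ and drop the module index. We set the resolvent of an admissible matrix to zero outside the event of Lemma 1, applied with $\varepsilon/8$. This makes all expectations finite and changes nothing with overwhelming probability. In this section $|z|\ge1+\varepsilon/4$.

**Lemma 2.**

*(a) We have $\sup_z|\varphi(z)-1|\prec n^{-1/2}$. If $T$ is diagonal, with entries in $[0,C]$ and average entry $\bar t$, then*
$$\frac1n\mathbb E\|T^{1/2}R(z)\|_2^2=\frac{\bar t}{|z|^2-s}+o(1).$$

*(b) Uniformly in real $x\ge1+\varepsilon/4$ and real $t$,*
$$\begin{aligned}\mathbb P(f(x)>t)&\le(1+o(1))\,\mathbb P\big(\sigma(x)Z>t-n^{-1/25}\big)+e^{-n^c},\\ \mathbb P(f(x)>t)&\ge(1-o(1))\,\mathbb P\big(\sigma(x)Z>t+n^{-1/25}\big)-e^{-n^c}.\end{aligned}$$

*(c) Let $\mu(\rho)=\sup_{|z|\ge\rho}|f(z)|$ and $\hat\sigma=\sigma+n^{-1/50}$. For $\rho\ge1+\varepsilon/2$, fixed $\eta>0$ and $1\le t\le n^{o(1)}$,*
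$$\mathbb P\big(\mu(\rho)>(1+\eta)\,t\,\hat\sigma(\rho)\big)\le C_\eta e^{-t^2/2},\qquad \mathbb E\mu(\rho)^2\le C.$$

*Proof.* The entries in column $j$ of $X_1$ have a common variance $s_j/n$. The $s_j$ are bounded and average to $s$. Write $S=\operatorname{diag}(s_j)$ and $\|w\|_T^2=w^*Tw$.

**Resampling one direction.** Let $A$ be admissible, with resolvent $R$, and let $y,w$ be deterministic real unit vectors. Assume either that $y$ is a coordinate vector, or that $A$ is Gaussian with variances $s_j/n$. In both cases $\gamma=\sqrt nA^\top y$ has independent sub-Gaussian coordinates and is independent of $(I-yy^\top)A$.

Take an independent copy $\gamma'$, and let $R'$ be the resolvent of $A+y(\gamma'-\gamma)^\top/\sqrt n$. Then $R'$ has the law of $R$ and is independent of $\gamma$. The resolvent identity gives

$$\gamma^\top Rw=\gamma^\top R'w-n^{-1/2}(\gamma^\top R'y)(\gamma'-\gamma)^\top Rw.$$

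By independence, $\gamma^\top R'w$, $\gamma^\top R'y$ and $\gamma'^\top Rw$ are all $O_\prec(1)$. Solving for $\gamma^\top Rw$ and using $AR=zR-I$, we find

$$\sqrt n\,\big(z\,y^\top Rw-y^\top w\big)=\gamma^\top R'w+O_\prec(n^{-1/2}). \tag{5}$$

Taking $y=e_i$, and repeating the argument for $A^\top$, yields

$$z(Rw)_i-w_i\prec n^{-1/2},\qquad z(R^\top w)_i-w_i\prec n^{-1/2}. \tag{6}$$

**Second moments.** Suppose the variances are exactly $s_j/n$. By (5), $z(Rw)_i-w_i$ has mean $O(n^{-1+o(1)})$ and mean square modulus $n^{-1}\mathbb E\|Rw\|_S^2+O(n^{-3/2+o(1)})$. Summing over $i$ gives

$$|z|^2\,\mathbb E\|Rw\|_T^2=\|w\|_T^2+\bar t\,\mathbb E\|Rw\|_S^2+O(n^{-1/2+o(1)}). \tag{7}$$

The choice $T=S$ gives

$$\mathbb E\|Rw\|_S^2=\frac{\|w\|_S^2}{|z|^2-s}+O(n^{-1/2+o(1)}). \tag{8}$$

Averaging (7) and (8) over coordinate vectors $w$ proves the second claim of (a).

**Gaussian entries.** For $y\in\{u,v\}$ and an angle $\theta$, put

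$$\Xi=\operatorname{Re}\Big[e^{i\theta}\sqrt n\,\big(z\,y^\top Ru-y^\top u\big)\Big].$$

Let $A$ be Gaussian with variances $s_j/n$. On the event of Lemma 1, $\|Ru\|_S$ is a bounded, $C$-Lipschitz function of $A$ in Hilbert–Schmidt norm. Extend it to all matrices with the same properties. Gaussian concentration and (8) then give

$$\|R'u\|_S=\sigma(|z|)+O_\prec(n^{-1/4}).$$

Given $R'$, the variable $\operatorname{Re}(e^{i\theta}\gamma^\top R'u)$ is centered Gaussian with variance at most $\|R'u\|_S^2$. Equality holds when $z$ is real and $\theta=0$. So (5) provides a standard Gaussian $Z$ with

$$\Xi\le\sigma(|z|)\,|Z|+O_\prec(n^{-1/4}). \tag{9}$$

For real $z$ and $\theta=0$, it gives $\Xi=\sigma(|z|)Z+O_\prec(n^{-1/4})$.

**Comparison with small relative error.** We replace the entries of $X_1$ by Gaussians of the same variance, one at a time, as in Lindeberg's method. The test function is

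$$\Psi(x)=\big(1+e^{-n^{1/10}(x-t)}\big)^{-1},$$

which satisfies $|\Psi^{(k)}|\le Cn^{k/10}\Psi$ for $k\le3$.

At one step, write the entry being replaced as $A_{ij}=\zeta/\sqrt n$, and let $R^0$ be the resolvent at $\zeta=0$. The rank-one resolvent formula gives

$$\Xi(\zeta)=\Xi(0)+\operatorname{Re}\frac{\alpha\zeta}{1-\omega\zeta},\qquad \alpha=e^{i\theta}z\,(y^\top R^0e_i)(e_j^\top R^0u),\quad \omega=\frac{R^0_{ji}}{\sqrt n}.$$

By (6), $\alpha\prec n^{-1}$. Likewise $\omega\prec n^{-1}$ for $i\ne j$, and $\omega\prec n^{-1/2}$ for $i=j$. Uniformly in $|\zeta|\le n^{1/100}$, we therefore have $\Psi(\Xi(\zeta))\asymp\Psi(\Xi(0))$ and

$$|(\Psi\circ\Xi)'''(\zeta)|\le C\big(n^{1/10}|\alpha|+|\omega|\big)^3\,\Psi(\Xi(0)),$$

on an event of overwhelming probability that is independent of $\zeta$.

The Taylor terms of order at most two have the same expectation for both entry laws. Each replacement thus multiplies $\mathbb E\Psi(\Xi)$ by $1+O(n^{-5/2})$ if $i\ne j$, or by $1+O(n^{-5/4})$ if $i=j$, up to an additive error $e^{-n^c}$. After all replacements, the factor is $1+o(1)$ and the additive error has the same form.

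Up to $e^{-n^{1/20}}$, the function $\Psi$ lies between the indicators of $x>t+n^{-1/20}$ and $x>t-n^{-1/20}$. Together with the Gaussian case, this proves (b). From (9), it also gives

$$\mathbb P(\Xi>t)\le2\,\mathbb P\big(\sigma(|z|)|Z|>t-n^{-1/25}\big)+e^{-n^c} \tag{10}$$

for the original entries. With $y=u$, this shows $\varphi(z)-1\prec n^{-1/2}$. Since $\varphi$ is Lipschitz in $1/z$, a net of polynomial size completes (a).

**The supremum.** Take $y=v$ and $1\le k\le n^{o(1)}$. We have $|f|\le K\sqrt n$ and $\mathbb E|Z|^k\le C(k/e)^{k/2}$. Integrating (10), and approximating the modulus by finitely many angles, gives

$$\mathbb E|f(z)|^k\le C_\eta\big[(1+\eta)\hat\sigma(|z|)\big]^k(k/e)^{k/2}.$$

The additive error is absorbed because $k\log n=n^{o(1)}$.

The function $|f|^k$ is subharmonic, including at infinity. For small $\eta$, the Poisson formula bounds $\mu(\rho)^k$ by $C_\eta$ times the average of $|f|^k$ on the circle of radius $\rho/(1+\eta)$. On that circle $\hat\sigma\le(1+C\eta)\hat\sigma(\rho)$. Markov's inequality with $k=t^2$ proves the tail bound in (c), after renaming $\eta$. The choice $k=2$ gives the moment bound. ∎

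### III. Averaging over the connections between modules

The variance of an entry $Y_{ij}$ between two modules is a number $\tau_j\le C/N$ that depends only on the type of $j$. For a deterministic complex matrix $Q$, define

$$D[Q]=\det(I-QY),\qquad |Q|_\tau^2=\sum_{i,j}\tau_j|Q_{ji}|^2\le\frac CN\|Q\|_2^2.$$

**Lemma 3.** *Fix $\vartheta<1$. If $|Q|_\tau\le\vartheta$ and $|Q'|_\tau\le\vartheta$, then*
$$\mathbb E|D[Q]|^2\le\frac1{1-\vartheta^2},\qquad \mathbb E|D[Q]-D[Q']|^2\le\frac CN\|Q-Q'\|_2^2.$$
*Moreover, for deterministic vectors $w,y$,*
$$\mathbb E\big|w^\top Y\operatorname{adj}(I-QY)\,y\big|^2\le\frac CN\|w\|^2\|y\|^2.$$

*Proof.* By the Cauchy–Binet formula,

$$D[Q]=\sum_{|I|=|J|}(-1)^{|J|}\det Q_{JI}\,\det Y_{IJ}.$$

Distinct multilinear monomials in the entries of $Y$ are orthogonal. So the minors of $Y$ are orthogonal, and $\mathbb E(\det Y_{IJ})^2\le k!\prod_{j\in J}\tau_j$ when $|J|=k$.

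Put $\hat Q=\operatorname{diag}(\sqrt{\tau_j})\,Q$. The sum of $|\det\hat Q_{JI}|^2$ over sets of size $k$ is the $k$th elementary symmetric function of the eigenvalues of $\hat Q\hat Q^*$. It is at most $|Q|_\tau^{2k}/k!$. Summing over $k$ proves the first bound.

Thus $Q\mapsto D[Q]$ is a polynomial with values in $L^2$ that is bounded on $|Q|_\tau\le(1+\vartheta)/2$. On the convex set $|Q|_\tau\le\vartheta$, Cauchy's estimate bounds its derivative in a direction $V$ by $C|V|_\tau$. This gives the second bound. The derivative in the direction $yw^\top$ is $-w^\top Y\operatorname{adj}(I-QY)y$, which gives the third. ∎

### IV. Factorization of the characteristic polynomial

**Proposition.** *Fix $\varepsilon>0$. Let $x_0$ and $\Delta$ be deterministic sequences satisfying*
$$x_0\ge1+\varepsilon,\qquad \Delta\ge\varepsilon\max(x_0,|\delta|),\qquad \beta\sigma(x_0)\sqrt{2\ell}\le1.01\,\Delta. \tag{11}$$
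*Set*
$$\Omega=\{|z|\ge x_0,\ |z-\delta|\ge\Delta\},\qquad \mathcal O=\{z\in\Omega:\ \min_a|1-g_a(z)|\ge\ell^{-3}\}.$$
*With high probability, $|g_a|\le2$ on $\Omega$ for all $a$. Moreover, uniformly on $\mathcal O$,*
$$\det(z-W)=(1+o_P(1))\,\frac z{z-\delta}\,\det(z-X)\prod_{a=1}^M\frac{d_a(z)}z. \tag{12}$$

By Lemma 1, with overwhelming probability the factor $\det(z-X)$ has no zeros in $|z|\ge1+\varepsilon/8$.

*Proof.* **Typical and rare modules.** Define $\Omega'$ by multiplying $x_0$ and $\Delta$ by a constant slightly below one. Choose it so that the new values obey $x_0'\ge1+3\varepsilon/4$ and $\beta\sigma(x_0')\sqrt{2\ell}\le1.05\Delta'$. On $\Omega'$ we have $|z|+|\delta|\le C|z-\delta|$. Each $z\in\Omega$ is the center of a disk of radius $c|z|$ contained in $\Omega'$.

Conditions (11) imply $\beta^2s\ell\le C\Delta^4$. Since $s\ge c\beta$ and $\beta\le C$,

$$\beta/\Delta\le C\ell^{-1/4}\to0. \tag{13}$$

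By Lemma 2(a), $|g_a|\le\beta|f_a|/\Delta'+o(1)$ on $\Omega'$ for all $a$, with overwhelming probability. Write $\mu_a=\mu_a(1+\varepsilon/2)$. Lemma 2(c) and a union bound show that, with high probability,

$$\max_a\mu_a\le C\sqrt\ell,\qquad \max_a\sup_{\Omega'}|g_a|\le2.$$

It also gives $M^{-1}\sum_a\mu_a^2=O_P(1)$.

Call module $a$ *rare* if $\sup_{\Omega'}|g_a|>0.9$, and *typical* otherwise. Lemma 2(c) with $t=0.8\sqrt{2\ell}$ bounds the probability of being rare by $CM^{-0.64}$. With high probability, there are at most $M^{1/2}$ rare modules.

Let $\mathcal O'=\{z\in\Omega':\min_a|1-g_a|\ge\ell^{-3}/2\}$. By Cauchy's estimate for $g_a'$, each $z\in\mathcal O$ is the center of a disk of radius $c\ell^{-3}|z|$ contained in $\mathcal O'$.

**The mean connectivity.** On $\mathcal O'$, the resolvent of the block-diagonal term in (4) is $P=\bigoplus_aP_a$, where

$$P_a=R_a+\frac z{d_a}R_aub^\top R_a,\qquad \|P_a-R_a\|_2\le\frac{C\beta\sqrt n}{|z|\,|d_a|}. \tag{14}$$

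In particular $P_au=zR_au/d_a$. Let $m=1-q^\top PU$ and $B=\beta+\beta'=O(1)$. Then

$$m=1-\frac1M\sum_a\frac{\beta'f_a-\delta\varphi_a}{d_a}=\frac z{z-\delta}\cdot\frac1M\sum_a\frac{1-Bf_a/z}{1-g_a}. \tag{15}$$

We claim that the last average is $1+o_P(1)$, uniformly on $\mathcal O'$. Replacing the denominators $1-g_a$ by one changes the typical terms in total by at most

$$\frac CM\sum_a(1+\mu_a)\big(\beta\mu_a/\Delta+o(1)\big),$$

which is $o_P(1)$ by (13). It changes the rare terms by at most $CM^{-1/2}\ell^4$.

It remains to treat $\bar f=M^{-1}\sum_af_a$. At each fixed real $x>1+\varepsilon/2$, Lemma 2(b,c) gives $\mathbb Ef_a(x)\to0$ and $\operatorname{Var}\bar f(x)\le C/M$. Also $\bar f$ is analytic on $|z|>1+\varepsilon/2$, including infinity, and its supremum there is $O_P(1)$. By Montel's theorem and the identity theorem, every subsequential limit in law is zero. Hence $\bar f=o_P(1)$ uniformly on $\Omega'$, which proves the claim.

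We may therefore define

$$Q=(z-W+Y)^{-1}=P+\frac{PUq^\top P}m.$$

On $\mathcal O'$ we have $\|PU\|\le C\ell^3/|z-\delta|$, so $\|PU\|/|m|\le C\ell^3/|z|$. Moreover,

$$q_0^\top P_a=q_0^\top R_a+\frac{\beta'f_a-\delta\varphi_a}{d_a}\,b^\top R_a$$

has norm at most $C\sqrt n\,\ell^4/|z|$. It follows that

$$\|Q-P\|_2\le C\sqrt n\,\ell^7/|z|^2. \tag{16}$$

**Removing the mean from the determinant.** Let $R=\bigoplus_aR_a$. Let $Q_0$ be block diagonal, with block $P_a$ for typical modules and $R_a$ for rare ones. It is analytic on $\Omega'$. Equations (13), (14) and (16) give

$$\frac{\|Q_0-R\|_2^2}N\le\frac{C\ell^{-1/2}}{|z|^2}\ \text{ on }\Omega',\qquad \frac{\|Q-Q_0\|_2^2}N\le\frac{M^{-1/3}}{|z|^2}\ \text{ on }\mathcal O'. \tag{17}$$

The numbers $N\tau_j$ average to $(1-s)M/(M-1)$ on each module. Lemma 2(a) and the law of large numbers over modules therefore yield

$$|R(z)|_\tau^2=\frac{1-s}{|z|^2-s}+o_P(1)\le\frac1{|z|^2}+o_P(1).$$

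This is uniform for $|z|\ge1+\varepsilon/4$, because the summands are bounded and Lipschitz in $1/z$. So, conditionally on the blocks and with high probability, Lemma 3 applies to $R$, $Q_0$ and $Q$ with a fixed $\vartheta<1$.

Combine that lemma with (17) and the sub-mean-value inequality on the disks found above. Writing $\mathbb E_Y$ for the conditional expectation,

$$\mathbb E_Y\sup_\Omega|D[Q_0]-D[R]|^2\le C\ell^{-1/2}\int_{|z|>1}\frac{d^2z}{|z|^4}\to0,$$

$$\mathbb E_Y\sup_{\mathcal O}|D[Q]-D[Q_0]|^2\le C\ell^6M^{-1/3}\int_{|z|>1}\frac{d^2z}{|z|^4}\to0.$$

Finally,

$$D[R]=\frac{\det(z-X)}{\prod_a\det(z-X_a)}$$

is analytic and nonzero on $|z|>1+\varepsilon/8$, and equals one at infinity. By Lemma 3 and subharmonicity, the supremum $K_0$ of $|D[R]|$ on $|z|\ge1+\varepsilon/2$ is $O_P(1)$. Harnack's inequality for the nonnegative harmonic function $\log K_0-\log|D[R]|$ gives $|D[R]|\ge K_0^{-C}$ on $\Omega$. Thus, uniformly on $\mathcal O$,

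$$D[Q]=(1+o_P(1))\,D[R],\qquad 1/D[Q]=O_P(1). \tag{18}$$

Since

$$\det(z-W)=m\,D[Q]\prod_a\Big(\det(z-X_a)\,\frac{d_a}z\Big),$$

equations (15) and (18) prove (12). ∎

### V. Leading eigenvalues and eigenvectors

#### Proof of Theorem 2

The assumptions give $z_*\ge1+c$ and $z_*-\delta\ge cz_*$. From (2), it follows that

$$z_*+|\delta|\le C\sqrt\ell,\qquad \beta\sqrt s\ge c\,\ell^{-1/2}. \tag{19}$$

For a small fixed $\varepsilon$, the choices $x_0=(1-\varepsilon)z_*$ and $\Delta=x_0-\delta$ satisfy (11). The set $\Omega$ contains the half-plane $\operatorname{Re}z\ge x_0$. Since $|g_a|\le2$ there, Cauchy's estimate gives

$$|g_a'|\le C/z_*,\qquad |g_a''|\le C/z_*^2\qquad\text{for }\operatorname{Re}z\ge(1-\varepsilon/2)z_*.$$

**Each module has at most one relevant zero.** Fix $h\in(0,1/2)$. Equation (2) gives $\beta\sigma((1+h)z_*)\sqrt{2\ell}\le(z_*-\delta)/(1+h)$. By Lemma 2(a,c), with high probability all modules therefore satisfy

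$$|g_a(z)|\le\Big(1-\frac h2\Big)\frac{z_*-\delta}{|z-\delta|}\qquad\text{for }|z|\ge(1+h)z_*. \tag{20}$$

Take a fixed $\eta>0$, small in terms of the constants above, and let $\mathbb H=\{\operatorname{Re}z\ge(1-\eta)z_*\}$. On $\mathbb H$ we have $|z-\delta|\ge(1-C\eta)(z_*-\delta)$.

Suppose that $|1-g_a(z_0)|<\eta$ at some $z_0\in\mathbb H$. Applying (20) with $h$ a large multiple of $\eta$ gives $|z_0|\le(1+C\eta)z_*$. Hence

$$|z_0-z_*|\le C\sqrt\eta\,z_*,\qquad |1-g_a(z_*)|\le C\sqrt\eta.$$

Now apply (20) at the real point $(1+h)z_*$ with $h=\eta^{1/4}$. Since $g_a$ is real on the real axis, Taylor's formula gives $z_*g_a'(z_*)\le-1/2+C\eta^{1/4}$. Consequently,

$$\operatorname{Re}g_a'(z)\le-\frac1{4z_*}\qquad\text{for }|z-z_*|\le\eta^{1/4}z_*.$$

So $1-g_a$ is injective on this disk and has a simple real zero $z_a$ in it. Every possible $z_0$ lies in the same disk, and therefore

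$$|1-g_a(z)|\ge\min\Big(\eta,\frac{|z-z_a|}{4z_*}\Big)\qquad\text{on }\mathbb H. \tag{21}$$

If no such $z_0$ exists, set $z_a=-\infty$, so that (21) still holds. Since $g_a(\infty)=0$, for real $x\in\mathbb H$ we have $z_a>x$ if and only if $d_a(x)<0$.

**The zeros form a Poisson process.** For fixed $t$, define $x_t$ by $H(x_t)=\nu_M+t/\nu_M$. We have $H(z_*)=\sqrt{2\ell}\sim\nu_M$ and $H'\asymp\sqrt\ell/z_*$ near $z_*$. So $x_t/z_*\to1$, and a unit change in $t$ moves $x_t$ by an amount of order $z_*/\ell$.

By Lemma 2(a) and (19), the event $d_a(x_t)<0$ has the form

$$f_a(x_t)>\sigma(x_t)H(x_t)+O_\prec(n^{-1/2}),$$

and $\sigma(x_t)\ge n^{-o(1)}$. Lemma 2(b) and the Gaussian tail asymptotics give

$$M\,\mathbb P\big(d_a(x_t)<0\big)\to e^{-t}.$$

The bounds used to construct the $z_a$ form an intersection of independent, identically distributed one-module events. As it has high probability, each of these events fails with probability $o(1/M)$. The Poisson limit theorem for independent trials now shows that the points $\nu_M(H(z_a)-\nu_M)$, over finite $z_a$, converge on every half-line $[t,\infty)$ to the stated Poisson process.

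**Transfer to the network.** Fix $t$ and put $\varrho=z_*\ell^{-2}$. The limiting process has no multiple points, so with high probability the zeros $z_a>x_{t-2}$ are more than $3\varrho$ apart. By (21), every point of $\mathbb H$ at distance at least $\varrho$ from all the $z_a$ belongs to $\mathcal O$.

Equation (12) then shows that each eigenvalue with real part at least $x_t$ lies within $\varrho$ of some $z_a>x_{t-1}$. By Rouché's theorem, each of these disks contains exactly one eigenvalue, counted with multiplicity. That eigenvalue is real, because $W$ is real and the disk is symmetric about the real axis. Since $\varrho=o(z_*/\ell)$ and $t$ is arbitrary, part (a) follows. In particular $\lambda_1/z_*\to1$ in probability.

**Eigenvectors.** Let $z_a$ be one of the $k$ largest zeros, and let $\Gamma$ be the circle $|z-z_a|=\varrho$. Both are determined by the blocks and are independent of $Y$. The vector

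$$\psi=\frac{d_a'(z_a)}{2\pi i}\oint_\Gamma(z-W)^{-1}u_a\,dz$$

lies in the eigenspace of the enclosed eigenvalue. With $y=Qu_a$,

$$(z-W)^{-1}u_a=y+\frac{QY\operatorname{adj}(I-QY)\,y}{D[Q]}. \tag{22}$$

On $\Gamma$, (21) and the bound on $g_a'$ give $\varrho\,|d_a'(z_a)|\le C|d_a(z)|$. By (19), $|q^\top Pu_a|\le C\sqrt{\ell/M}/|d_a|$. Using $\|PU\|/|m|\le C\ell^3/|z|$, we obtain

$$y=\frac z{d_a}R_au+o\Big(\frac1{z_*|d_a|}\Big),$$

where $R_au$ is extended by zero outside module $a$. The first term of (22) thus contributes $z_aR_a(z_a)u+o(1/z_*)$ to $\psi$.

For the second term, (17) gives $\|Q\|_2^2/N\le C/z_*^2$, while (14) and (16) give $\|Q\|^2/N\to0$. Apply the last bound of Lemma 3 to each row of $Q$, and then to $w=Q^\top u_a$. This yields

$$\mathbb E_Y\|QY\operatorname{adj}(I-QY)y\|^2\le\frac{C\|y\|^2}{z_*^2},\qquad \mathbb E_Y|u_a^\top QY\operatorname{adj}(I-QY)y|^2=o(\|y\|^2).$$

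Integrating over $\Gamma$, and using $\|y\|\le C/|d_a|$ and (18), we find

$$\psi=z_aR_a(z_a)u+\chi,\qquad \|\chi\|=O_P(1/z_*),\qquad u_a^\top\chi=o_P(1).$$

Finally, $z_aR_au-u=X_aR_au$ has norm at most $C/z_*$, and $z_au^\top R_au=\varphi_a(z_a)=1+o_P(1)$. Dividing $\psi$ by $u_a^\top\psi$ proves (b). ∎

#### Proof of Theorem 1

**Upper bound.** Fix $\varepsilon>0$, and take $x_0=(1+\varepsilon)\max(1,z_*)$ and $\Delta=x_0-\delta$. Equation (2) gives

$$\beta\sigma(x_0)\sqrt{2\ell}\le\frac{z_*-\delta}{1+\varepsilon}\le\frac\Delta{1+\varepsilon}.$$

Thus (11) holds with $\varepsilon/(1+\varepsilon)$ in place of $\varepsilon$. By Lemma 2(a,c), with high probability $|g_a|\le1-c$ on $\Omega$ for every $a$. Then $\mathcal O=\Omega$, and (12) excludes eigenvalues from $\Omega$. This set contains the half-plane $\operatorname{Re}z\ge x_0$, so $\lambda_1<x_0$.

**Part (b).** Take $x_0=(1-\varepsilon)\delta$ and $\Delta=\varepsilon\delta$, with $\varepsilon$ small. Then

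$$\beta\sigma(x_0)\sqrt{2\ell}\le C(z_*-\delta)=o(\Delta).$$

So (11) holds, and with high probability $|g_a|\le1/2$ on $\Omega$ for every $a$. The circle $|z-\delta|=\varepsilon\delta$ therefore lies in $\mathcal O$. Along it, each $d_a=(z-\delta)(1-g_a)$ has winding number $1$, and $z/(z-\delta)$ has winding number $-1$. The remaining factors in (12) have winding number zero. By the argument principle, the circle encloses exactly $M-1$ eigenvalues.

**Lower bound.** Every subsequence has a further subsequence along which $z_*$ and $\delta/z_*$ converge in the extended real line. If $\lim z_*\le1$, the upper bound already proves (a). Otherwise $\lambda_1/z_*\to1$ in probability: this follows from part (b) and the upper bound when $\delta/z_*\to1$, and from Theorem 2 when $\lim\delta/z_*<1$. ∎
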